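# Private Learning without the Records: Sublevel Sets, Learnability and the Sufficiency of the Empirical Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Many differentially private learners, the exponential mechanism among them, use the data only through the empirical risk function. The general-purpose learners known for $(\epsilon,\delta)$-differential privacy instead split the sample or delete records from it. We ask whether this access to the records is ever needed for learnability, and show that it is not.

Take any problem in Vapnik's general learning setting with a bounded loss, a countable sample space and an arbitrary hypothesis space. If it is privately learnable with $\delta=o(1/n)$, then it is privately learnable by an algorithm that receives *only the empirical risk function*. That algorithm stays private when the risk of every hypothesis is perturbed at once, and it attains any subexponentially decaying $\delta$. The result follows from a characterization of private learnability by a local condition on the sublevel sets of the empirical risk. Lastly, we establish two limits: the statement is false for $\delta=\omega(1/n)$, and giving up the records can cost exponentially many samples.

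## 1 Introduction

Learning from sensitive data usually begins by summing the records into an objective, the empirical risk, and then minimizing that objective privately. The exponential mechanism (McSherry and Talwar, 2007) has this form, and so do output and objective perturbation (Chaudhuri et al., 2011). Once the sum is formed, these methods have no further use for the records.

Wang, Lei and Fienberg (2016) gave a general justification for this practice. They showed that a problem is privately learnable exactly when some private algorithm is an asymptotic empirical risk minimizer (AERM). This constrains what the learner outputs. The classical ERM principle also constrains what the learner reads, and their theorem is silent on that point: the AERM they construct draws a subsample and passes its records to an arbitrary private learner. This leads to the question of the present paper:

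*Can every privately learnable problem be learned privately from the empirical risk function alone?*

For pure privacy a known argument gives a positive answer, because a single base measure makes the exponential mechanism consistent (see Section 3). Under approximate privacy no such measure need exist. One could choose a data set with the given risk function and run a private learner on it. But the data sets chosen for two nearly equal risk functions may have no record in common, and then privacy is lost.

**Our Contributions.**

1. We answer the question positively for $\delta=o(1/n)$. The resulting learner has the same strong guarantee as the exponential mechanism: it is private under every change of the risk function by at most $1/n$ in supremum norm. It therefore also minimizes objectives that are not sums over records.

2. We characterize approximate private learnability by a *local sublevel set condition*, which mentions only risk functions and the distances between them. It is a local form of a condition that Wang et al. showed to be sufficient for pure privacy.

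3. We show that a small $\delta$ is essential. There is a problem that is learnable with any $\delta=\omega(1/n)$, but for which every consistent learner that reads only the empirical risk has $\delta\to1$. We also show that, at fixed accuracy, such learners can need exponentially more samples than unrestricted ones.

These results concern learnability. Our construction is not computationally efficient, and its sample size involves a Ramsey number.

**Related work.** Beimel et al. (2013a) characterized pure private PAC learning by a data-independent distribution over hypotheses. For binary classification under approximate privacy, learnability is equivalent to finite Littlestone dimension (Alon et al., 2019; Bun et al., 2020), and the learner can be proper (Ghazi et al., 2021).

The closest characterizations to ours are those of Dharangutte and Sanyal (2027) and Yu et al. (2027), which determine the private sample complexity of binary classes. They use, respectively, the common mass and the upper envelope of output distributions over a neighborhood of a sample. Our condition also bounds an envelope. Their neighborhoods consist of samples that share most of their records, and their proofs use those shared records. Ours consist of all samples with a similar risk function, and the loss is arbitrary. Their quantitative bounds are far sharper than ours.

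Privacy under supremum-norm changes of an objective has been studied for quasi-concave objectives (Beimel et al., 2013b) and under margin assumptions (Chaudhuri et al., 2014). Cohen et al. (2023) proved that the quasi-concave problem is exponentially harder than learning thresholds, and Section 4.2 adapts their argument. To our knowledge, no general reduction from private learning to this stronger task was known.

Our proof borrows several ideas. Alon et al. (2019) used Ramsey's theorem to make a private learner homogeneous. Lemma 12 is a crude max-information bound in the spirit of Rogers et al. (2016) and Bun et al. (2023). Tracking an integer rank along nested sublevel sets comes from Ghazi et al. (2021), where the rank is the Littlestone dimension. Obtaining privacy from frequent outputs follows Bun et al. (2020). The main new ingredients are the collision lemma (Lemma 6) and its use in two successive rounds.

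## 2 Background

### 2.1 Learnability and risk functions

A learning problem is a triple $(\mathcal Z,\mathcal H,\ell)$ with $0\le\ell\le1$. Throughout, $\mathcal Z$ is countable, $\mathcal H$ is any measurable space, and each $\ell(\cdot,z)$ is measurable. For a distribution $D$ and a data set $Z\in\mathcal Z^n$, put
$$R_D(h)=\mathbb E_{z\sim D}\,\ell(h,z),\qquad \hat R(h,Z)=\frac1n\sum_{i=1}^n\ell(h,z_i).$$
An algorithm $\mathcal A$ is *universally consistent* if $\mathbb E R_D(\mathcal A(Z))-\inf R_D\le\xi(n)$ for every $D$, where $Z\sim D^n$ and $\xi(n)\to0$. It is *always AERM* if its expected excess empirical risk tends to zero uniformly over $Z\in\mathcal Z^n$.

Let $\mathcal D$ be the countable set of finitely supported distributions with rational weights. Then $\mathcal R=\{R_D:D\in\mathcal D\}$ is the set of empirical risk functions of data sets of all sizes. For $x,x'\in\mathcal R$ write
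$$\|x-x'\|_\infty=\sup_h|x(h)-x'(h)|,\qquad \{x\le\theta\}=\{h:x(h)\le\theta\},\qquad S_{x,\alpha}=\{x\le\inf x+\alpha\}.$$
For measures, $|\mu|$ is the total mass. The symbols $\wedge$ and $\bigvee$ denote the pointwise minimum and supremum of densities with respect to a common dominating measure. We apply them only to countable families.

### 2.2 Differential privacy

Call two distributions *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times the probability that the other does, plus $\delta$. An algorithm is $(\epsilon,\delta)$-DP if its output distributions are $(\epsilon,\delta)$-close on any two data sets that differ in one record. We use the following known fact.

**Lemma 1** (Wang et al., 2016, Section 6 and Appendix A.2). *If an $(\epsilon,\delta)$-DP algorithm has expected excess empirical risk at most $\xi$ on every data set, then its expected excess risk is at most $\xi+e^\epsilon-1+\delta$ under every distribution.*

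### 2.3 Risk-based algorithms

An algorithm is *risk-based* if the law of $\mathcal A(Z)$ depends only on $n$ and the function $\hat R(\cdot,Z)$. It is *$(\epsilon,\delta)$-private in supremum norm* if, in addition, its output distributions on any two risk functions at distance at most $1/n$ are $(\epsilon,\delta)$-close.

Replacing one record moves the empirical risk by at most $1/n$, so privacy in supremum norm implies DP. It is a stronger requirement even for problems in which the risk function happens to determine the records.

## 3 Characterization of private learnability by the empirical risk

**Definition 2** (Local sublevel set condition). A problem satisfies $\mathrm{LS}(\alpha,r,K)$ if there are probability measures $(\mu_x)_{x\in\mathcal R}$ on $\mathcal H$ such that, for every $x\in\mathcal R$,
$$\mu_x(S_{x,\alpha})=1\qquad\text{and}\qquad\Big|\bigvee_{x'\in\mathcal R:\ \|x'-x\|_\infty\le r}\mu_{x'}\Big|\le K.$$

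When the $\mu_x$ are point masses, this says that one can choose a near-minimizer of each risk function so that every ball of radius $r$ uses at most $K$ hypotheses.

**Theorem 3.** *For a learning problem $(\mathcal Z,\mathcal H,\ell)$, the following are equivalent.*

1. *There is a universally consistent $(\epsilon,\delta(n))$-DP algorithm for some $\epsilon<\infty$ and some $\delta(n)=o(1/n)$.*
2. *For every $\alpha>0$ there are $r>0$ and $K<\infty$ such that $\mathrm{LS}(\alpha,r,K)$ holds.*
3. *For every positive sequence with $\log(1/\delta(n))=o(n)$, there is a risk-based, always AERM and universally consistent algorithm that is $(\epsilon(n),\delta(n))$-private in supremum norm, with $\epsilon(n)\to0$.*

The implication $3\Rightarrow1$ is immediate. Section 3.1 proves $2\Rightarrow3$, and Section 3.2 proves $1\Rightarrow2$, which is the main step.

It helps to compare this with pure privacy. Suppose an $(\epsilon,0)$-DP learner on $s$ records has excess risk at most $\alpha$ with probability $3/4$, and let $\mu$ be its output law on a fixed data set. Group privacy gives $\mu(S_{x,\alpha})\ge\frac34e^{-\epsilon s}$ for all $x$, as in Beimel et al. (2013a). Bounds of this kind make the exponential mechanism consistent. Taking $\mu_x=\mu(\cdot\mid S_{x,\alpha})$ gives our condition with $r=1$, so the ball is all of $\mathcal R$.

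Under approximate privacy a smaller radius is needed. Take $\mathcal Z=\mathcal H=\mathbb N$ and $\ell(h,z)=\mathbf 1(h\ne z)$. For $\alpha<1$ there are infinitely many disjoint sublevel sets, so no single $\mu$ works. However, we can choose a most frequent record if its frequency exceeds $\alpha$, and $h=1$ otherwise. This gives $\mathrm{LS}(\alpha,\alpha/2,1+2/\alpha)$.

### 3.1 Sufficiency: The local condition gives a generic algorithm

The algorithm is a truncated exponential mechanism whose score is a distance between risk functions.

> **Algorithm 1.** Input: $x\in\mathcal R$, a sensitivity $\Delta>0$ and $0<\epsilon\le1$.
>
> 1. Form the measure $\displaystyle\omega_x=\bigvee_{x'\in\mathcal R:\ \|x'-x\|_\infty\le r}\exp\Big(-\frac{\epsilon\|x'-x\|_\infty}{2\Delta}\Big)\,\mu_{x'}$.
> 2. Output $h\sim\omega_x/|\omega_x|$.

**Lemma 4.** *Under $\mathrm{LS}(\alpha,r,K)$, the output of Algorithm 1 lies in $S_{x,\alpha+2r}$ almost surely. Its laws on two inputs at distance at most $\Delta$ are $(\epsilon,\,5Ke^{-\epsilon r/(2\Delta)})$-close.*

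The proof is in Appendix A.1. To deduce $2\Rightarrow3$, take for each $j\ge1$ constants $r_j\le1/j$ and $K_j$ such that $\mathrm{LS}(1/j,r_j,K_j)$ holds. Choose $n_1<n_2<\cdots$ so that
$$5K_je^{-nr_j/(2j)}\le\min\{\delta(n),1/j\}\qquad\text{for all }n\ge n_j.$$
For $n_j\le n<n_{j+1}$, run Algorithm 1 on $\hat R(\cdot,Z)$ with these constants, $\epsilon=1/j$ and $\Delta=1/n$. For $n<n_1$, output a fixed hypothesis. The excess empirical risk at level $j$ is at most $3/j$, and Lemma 1 gives consistency.

### 3.2 Necessity: Privacy implies the local condition

We prove a quantitative statement that uses the learner at a single sample size.

**Proposition 5.** *Let $\mathcal A$ be $(\epsilon,\delta)$-DP on $s$ records, with $s\delta\le1/16$. Suppose that for every $D\in\mathcal D$, on a sample from $D^s$, it has excess risk at most $\alpha$ with probability at least $3/4$. Then $\mathrm{LS}(5\alpha,\ \alpha/C,\ C(1+1/\alpha))$ holds, where $C$ depends only on $s$ and $\epsilon$.*

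Under statement 1, Markov's inequality provides such a learner for every $\alpha>0$. Hence the proposition gives $1\Rightarrow2$. Its assumptions are in force in the next three lemmas, which are proved in Appendices A.2 to A.4.

The proof does not try to choose a data set stably from its risk function. Instead it attaches a measure to each finite set of hypotheses, in such a way that every long sequence of good hypotheses produces a collision.

**Lemma 6** (Privacy $\Rightarrow$ Collisions). *There are $N\ge2$ and $\gamma>0$, depending only on $s$ and $\epsilon$, such that for every $\theta\in\mathbb R$ one can assign a measure $B_\theta(W)$ to each nonempty finite $W\subset\mathcal H$ with the following properties.*

*(a) $B_\theta(W)$ is nondecreasing in $W$, and $|B_\theta(W)|\le(4|W|)^N$.*

*(b) For every $x\in\mathcal R$ and all $h_1,\dots,h_N\in\{x\le\theta\}$, some $1\le i<N$ satisfies*
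$$\big(B_\theta(\{h_1,\dots,h_i\})\wedge B_\theta(\{h_{i+1},\dots,h_N\})\big)\big(\{x\le\theta+\alpha\}\big)\ge\gamma.$$

*(c) All these measures have densities with respect to one probability measure $\lambda$. For each $k$, the map $(h_1,\dots,h_k)\mapsto B_\theta(\{h_1,\dots,h_k\})$ is measurable and takes countably many values.*

The assignment does not depend on $x$. It is built by running $\mathcal A$ on synthetic distributions under which hypotheses from $W$ have small risk. These distributions are chosen recursively, as counterexamples to (b) whenever that is possible. Ramsey's theorem shows that the counterexamples must run out.

Now let $\mathcal R_\theta=\{x\in\mathcal R:\theta-2\alpha\le\inf x<\theta-\alpha\}$.

**Lemma 7** (Collisions $\Rightarrow$ Stability). *For every $\eta>0$ there is an integer $J$, depending only on $s,\epsilon,\eta$, with the following property. For every $\theta$ there are probability measures $(M_x)_{x\in\mathcal R_\theta}$ such that $M_x(\{x\le\theta+2\alpha\})=1$, and $\mathrm{TV}(M_x,M_{x'})\le\eta$ whenever $\|x-x'\|_\infty\le\alpha/J$.*

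Stability in total variation does not by itself give a small $\delta$. So we use Lemma 6 a second time, on independent draws from $M_x$, and keep only the outputs that collide frequently.

**Lemma 8** (Collisions + Stability $\Rightarrow$ Bounded envelope). *There are $J$ and $K_0$, depending only on $s$ and $\epsilon$, with the following property. For every $\theta$ there are probability measures $(\mu_x)_{x\in\mathcal R_\theta}$ such that, for all $x\in\mathcal R_\theta$,*
$$\mu_x(\{x\le\theta+3\alpha\})=1,\qquad\Big|\bigvee_{x'\in\mathcal R_\theta:\ \|x'-x\|_\infty\le\alpha/J}\mu_{x'}\Big|\le K_0.$$

*Proof of Proposition 5.* The sets $\mathcal R_\theta$ with $\theta=2\alpha,3\alpha,\dots$ partition $\mathcal R$, and at most $1+1/\alpha$ of them are nonempty. Use Lemma 8 on each. For $x\in\mathcal R_\theta$ we have $\theta+3\alpha\le\inf x+5\alpha$. A ball of radius $\alpha/(2J)$ meets each $\mathcal R_\theta$ in a set of diameter at most $\alpha/J$, so its envelope has mass at most $K_0(1+1/\alpha)$. Take $C=\max\{2J,K_0\}$. ∎

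### 3.3 Objectives that are not sums over records

Wang et al. note that their theory does not reach losses that depend jointly on all the records. Theorem 3 reaches every such loss that has low sensitivity and takes values in the closure of $\mathcal R$.

**Corollary 9.** *Suppose statement 1 of Theorem 3 holds, and let $\alpha>0$. There are $r>0$ and $K<\infty$ with the following property. Take any set of databases with any symmetric neighbor relation. Let each database $X$ have an objective $q_X$ in the supremum-norm closure of $\mathcal R$, with $\|q_X-q_{X'}\|_\infty\le1/n$ for neighbors. Then for $0<\epsilon\le1$ some $(\epsilon,5Ke^{-\epsilon rn/6})$-DP algorithm almost surely outputs $h$ with $q_X(h)\le\inf q_X+\alpha+2/n$.*

*Proof.* Take $\mathrm{LS}(\alpha/2,r,K)$ with $r\le\alpha/4$. Replace $q_X$ by an element of $\mathcal R$ within distance $1/n$, and apply Lemma 4 with $\Delta=3/n$. ∎

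## 4 Risk-based learning vs. unrestricted private learning

### 4.1 The records are needed when $\delta$ is large

**Proposition 10.** *There is a problem that is learnable under $(0,\delta(n))$-DP for every $\delta(n)=\omega(1/n)$, but for which every universally consistent, risk-based, $(\epsilon,\delta(n))$-DP algorithm has $\delta(n)\to1$.*

*Proof.* Let $\mathcal H$ be the unit ball of $\ell_2$, let $\mathcal Z$ consist of its finitely supported rational vectors, and let $\ell(h,z)=(1-\langle h,z\rangle)/2$. The sample mean has expected error at most $n^{-1/2}$, so ERM is universally consistent. Running ERM on a random $\lfloor n\delta(n)\rfloor$ records is $(0,\delta(n))$-DP, as Wang et al. observe. This proves the first claim.

For the second claim we use a correlation test of the kind familiar from fingerprinting. The output law of a risk-based algorithm is a function $\Pi_a$ of the sample mean $a$. Fix $n\ge2$. Let $a,a'\in\mathcal Z$ have norm $1/2$ and satisfy $\|a-a'\|_2\le1/n$. Take $n-1$ copies of $na/(n-1)$, followed by either $0$ or $n(a'-a)$. These neighboring data sets have means $a$ and $a'$, so $\Pi_a$ and $\Pi_{a'}$ are $(\epsilon,\delta(n))$-close. Consistency under the point mass at $a$ gives
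$$\Pi_a\{h:\langle h,a\rangle<1/4\}\le\beta:=8\xi(n).$$

Let $d$ be a perfect square, and draw $a$ uniformly from $\{\pm1/(2\sqrt d)\}^d$. Obtain $a'$ by flipping each sign independently with probability $q=1/(2n^2)$. As $d\to\infty$, we have $\|a-a'\|_2\le1/n$ with probability tending to one.

Draw $h\sim\Pi_a$. Given $(a,h)$, the variable $\langle h,a-a'\rangle$ has mean $2q\langle h,a\rangle$ and variance at most $1/(4d)$. By Chebyshev's inequality, the event $E=\{h:\langle h,a-a'\rangle>0\}$ satisfies $\mathbb E\,\Pi_a(E)\ge1-\beta-o(1)$. The pair $(a,a')$ is exchangeable, so also $\mathbb E\,\Pi_{a'}(E)\le\beta+o(1)$. Letting $d\to\infty$ gives $1-\beta\le e^\epsilon\beta+\delta(n)$. Finally, $\beta\to0$ as $n\to\infty$. ∎

### 4.2 The price in sample size

No version of Proposition 5 can give a risk-based learner with polynomial overhead.

**Proposition 11.** *For every $j\ge1$ there is a problem with finite $\mathcal H$ for which the following holds. A $(1,2^{-j})$-DP learner attains excess risk $1/25$ with probability $9/10$ from $\mathrm{poly}(j)$ records. Every risk-based $(1,1/10)$-DP learner that attains excess risk below $1/4$ with probability $9/10$, under all distributions, needs more than $2^j/100$ records.*

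*Proof.* Let $T_0=30$ and $T_{i+1}=q_i^{T_i}$ with $q_i=2^{i+2}$. Put $T=T_j$, so that $\log^*T=O(j)$. On $\mathcal H=[T]$ define the step functions
$$g_t^-(h)=\tfrac14+\tfrac12\mathbf 1(h<t),\qquad g_t^+(h)=\tfrac14+\tfrac12\mathbf 1(h>t),\qquad t\in[T].$$
Let $\mathcal Z$ consist of the rational vectors within supremum distance $1/100$ of their convex hull, and let $\ell(h,z)=z(h)$.

*Upper bound.* Replace each record independently by a random step function whose mean is within $1/100$ of it. Order the step functions as $g_1^-,\dots,g_T^-,g_1^+,\dots,g_T^+$. At fixed accuracy and confidence, a distribution function on $2T$ ordered points can be estimated uniformly under $(1,\delta)$-DP from $\mathrm{poly}(\log^*T,\log(1/\delta))$ samples (Bun et al., 2015; Kaplan et al., 2020). The mean of the random step function at $h$ is $1/4$ plus half the probability of an interval in this order. Accuracy $1/100$ therefore estimates the risk uniformly within $1/50$, and we minimize the estimate.

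*Lower bound.* We first reproduce the doubling argument of Cohen et al. (2023). Call two multisets of equal size *adjacent* if their counting functions $F(h)=\#\{l:t_l\le h\}$ differ by at most one everywhere. Consider algorithms on multisets of $2^i$ points of $[T_i]$ whose laws on adjacent inputs are $(1,1/10)$-close. Let $p_i$ be the supremum, over these algorithms, of the worst-case probability of returning a point between the minimum and the maximum of the input.

All singletons are adjacent, so $p_0\le e/30+1/10<1/5$. Given $t_1\le\dots\le t_k$ in $[T_i]$, where $k=2^i$, identify $[T_{i+1}]$ with $[q_i]^{T_i}$ in lexicographic order and draw a uniform string $w$. For each $t_l$, take the first and the last string that agree with $w$ on the first $t_l$ symbols. This gives $2k$ points.

Their counting function at a string $y$ equals $F(t)$ if $y<w$ and $2k-F(t)$ otherwise, for some $t$ determined by $y$ and $w$. So adjacency is preserved. Run an algorithm for level $i+1$, and return the length of the common prefix of its output and $w$. If that algorithm succeeds, the length is at least $t_1$. The length exceeds $t_k$ with probability at most $1/q_i$, because the $2k$ points do not depend on later symbols of $w$. Hence $p_{i+1}\le p_i+1/q_i$, and $p_j<7/10$.

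Now let $k=2^j$. Map $t_1\le\dots\le t_k$ to the average $x$ of the functions $g^-_{t_l}$ for $l\le k/2$ and $g^+_{t_l}$ for $l>k/2$. Explicitly,
$$x(h)=\frac14+\frac{(k/2-F(h))_++(F(h-1)-k/2)_+}{2k}.$$
This function has minimum $1/4$ and equals $1/2$ outside $[t_1,t_k]$. Adjacent multisets give $\|x-x'\|_\infty\le1/k$. If $n\le k/100$, then $x+n(x'-x)\in\mathcal Z$. Replacing one record of $(x,\dots,x)$ by this vector gives the same risk function as $(x',\dots,x')$. A risk-based learner run on $(x,\dots,x)$ would therefore give $p_j\ge9/10$, a contradiction. ∎

## 5 Conclusion and future work

For $\delta=o(1/n)$, the ERM principle describes both the output and the input of a private learner. The learner can be taken to nearly minimize the empirical risk and to read nothing else. Whether such a learner exists is decided by a local condition on sublevel sets.

Several questions remain. The cost of giving up the records lies between exponential and Ramsey-type, and we do not know its order. We have not settled the range $\delta=c/n$ for constants $c>1/16$. Countability of $\mathcal Z$ keeps our choices measurable, and we have not treated uncountable sample spaces. It is also open whether Algorithm 1 can always be replaced by exact minimization of a penalized empirical risk.

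## A Proofs of technical results

### A.1 Analysis of Algorithm 1

*Proof of Lemma 4.* If $\|x'-x\|_\infty\le r$, then $S_{x',\alpha}\subset S_{x,\alpha+2r}$. This gives the first claim. Also $1\le|\omega_x|\le K$.

Let $\|x-\tilde x\|_\infty\le\Delta$, and put $a=\epsilon/2$ and $\beta=Ke^ae^{-ar/\Delta}$. A term of $\omega_x$ with $\|x'-\tilde x\|_\infty\le r$ is at most $e^a\omega_{\tilde x}$. Every other term has $\|x'-x\|_\infty>r-\Delta$, so the supremum of those terms has mass at most $\beta$. Hence $\omega_x(E)\le e^a\omega_{\tilde x}(E)+\beta$ for every event $E$.

By symmetry, $|\omega_{\tilde x}|\le(e^a+\beta)|\omega_x|$. Therefore
$$\frac{\omega_x(E)}{|\omega_x|}\le e^{2a}\frac{\omega_{\tilde x}(E)}{|\omega_{\tilde x}|}+(e^a+1)\beta .$$
Since $e^a(e^a+1)\le5$ for $\epsilon\le1$, the lemma follows. ∎

### A.2 Privacy implies collisions

There are countably many laws $\mathcal A(Z)$ with $Z\in\mathcal Z^s$. Fix a probability measure $\lambda$ that dominates them, and identify measures with their densities. Give $\Omega=\mathcal H\times(0,\infty)$ the product of $\lambda$ and Lebesgue measure. For a density $f$, let $\chi(f)$ be the indicator of $\{(h,\tau):\tau<f(h)\}$. Then
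$$\int\chi(f)=|f|,\qquad\chi(f)\chi(g)=\chi(f\wedge g).$$
Norms and inner products without a subscript are those of $L^2(\Omega)$.

Put $m=16s^2$, $\kappa=(2e^\epsilon)^m$ and $c=1/(4\kappa)$. For $D_1,\dots,D_m\in\mathcal D$, let $P(D_1,\dots,D_m)$ be the law of $\mathcal A$ on $s$ independent draws from $\frac1m\sum_jD_j$.

**Lemma 12** (Overlap). *Let $D_1,\dots,D_m$ be independent random elements of $\mathcal D$, each taking finitely many values. Let $Q\le P(D_1,\dots,D_m)$ be a measure determined by them, with $|Q|\ge3/4$. Then $\|\mathbb E\chi(Q)\|^2\ge c$.*

*Proof.* Change one argument of $P$, and condition on which draws use that component. Exactly one draw does so with probability at most $s/m$, and more than one with probability at most $s^2/m^2$. So the two laws are $(\epsilon,\delta')$-close, with
$$\delta'=s\delta/m+s^2/m^2\le1/(8m).$$

Write $P=P(D_1,\dots,D_m)$ and $P_j=\mathbb E[P\mid D_1,\dots,D_j]$. By independence and averaging, $P_j(E)\le e^\epsilon P_{j-1}(E)+\delta'$ for every event $E$. For $E_j=\{P_j>2e^\epsilon P_{j-1}\}$ this gives $P_j(E_j)\le2\delta'$. Hence
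$$\mathbb E\,P\Big(\bigcup_jE_j\Big)\le\sum_j\mathbb E\,P_j(E_j)\le\frac14 .$$

Outside this union, $P\le\kappa P_0$. So we can write $Q\,\mathbf 1(P\le\kappa P_0)=\kappa P_0\,t$, where $t$ is a random function with $0\le t\le1$ and $\kappa\int P_0\,\mathbb Et\,d\lambda\ge1/2$. Let $(Q',t')$ be an independent copy of $(Q,t)$. Using $\min(t,t')\ge tt'$ and Jensen's inequality,
$$\|\mathbb E\chi(Q)\|^2=\mathbb E|Q\wedge Q'|\ge\kappa\int P_0\,(\mathbb Et)^2\,d\lambda\ge\frac1{4\kappa}.\qquad∎$$

For sets of integers, $v<w$ means $\max v<\min w$. We list a $2m$-set as $u=(u_1<\dots<u_{2m})$.

**Lemma 13** (Nested triple). *There is $N=N(m,c)$ with the following property. For each $2m$-subset $u$ of $[N]$, let $V_u:\Omega\to[0,1]$ satisfy $\int V_u\le1$. Suppose that for all nonempty $I_1<\dots<I_{2m}$, the average of $V_u$ over $u\in I_1\times\dots\times I_{2m}$ has squared norm at least $c$. Then there are $u,v,w$ with $u_m<v<w<u_{m+1}$ and $\int V_uV_vV_w\ge c^2/2$.*

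*Proof.* Choose an integer $q$ with $4m\sqrt{6/q}\le c^2/4$. For $2m\le k\le4m$, color each $k$-subset of $[N]$ by the list of values $\lfloor q\langle V_u,V_v\rangle\rfloor$. Here $(u,v)$ runs over the pairs whose union is that subset, listed by their relative positions. By Ramsey's theorem, for large $N$ some set of $6mq$ indices is homogeneous for all these colorings. Inside it, two pairs $(u,v)$ with the same order pattern have inner products within $1/q$ of each other.

Split this set into consecutive blocks $I_1<\dots<I_{6m}$ of size $q$. For an increasing $2m$-tuple $\sigma$ in $[6m]$, let $F_\sigma$ be the average of $V_u$ over $u\in\prod_iI_{\sigma_i}$. We show that these averages nearly coincide, by the standard computation for spreading sequences in a Hilbert space.

Let $\sigma$ and $\sigma'$ differ only at position $i$. For $a\in I_{\sigma_i}\cup I_{\sigma'_i}$, let $f_a$ be the average of $V_u$ with $u_i=a$ and the other coordinates uniform in their blocks. Once the other coordinates of $u$ and $v$ are fixed, every choice $u_i=a<a'=v_i$ gives the same order pattern. So there is $\rho\in[0,1]$ with $|\langle f_a,f_{a'}\rangle-\rho|\le1/q$ for all $a\ne a'$. Give $a$ the sign $e_a=1$ in $I_{\sigma_i}$ and $e_a=-1$ in $I_{\sigma'_i}$. The signs sum to zero, so
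$$\|F_\sigma-F_{\sigma'}\|^2=\frac1{q^2}\sum_{a,a'}e_ae_{a'}\big(\langle f_a,f_{a'}\rangle-\rho\big)\le\frac4q+\frac2q .$$
Any increasing tuple can be moved to $(1,\dots,2m)$ by changing its entries from left to right. Hence any two of the $F_\sigma$ are within $4m\sqrt{6/q}\le c^2/4$ of each other.

Take $\sigma=(1,\dots,m,5m+1,\dots,6m)$, $\sigma'=(m+1,\dots,3m)$ and $\sigma''=(3m+1,\dots,5m)$. The three averages take values in $[0,1]$ and have integral at most one. By Cauchy–Schwarz,
$$\int F_\sigma F_{\sigma'}F_{\sigma''}\ge\int F_\sigma^3-\frac{c^2}2\ge\Big(\int F_\sigma^2\Big)^2-\frac{c^2}2\ge\frac{c^2}2 .$$
The left side is an average of $\int V_uV_vV_w$ over triples of the required form. ∎

*Proof of Lemma 6.* Take $N$ from Lemma 13 and put $\gamma=c^2/(2m)$. Fix $\theta$ and an enumeration of $\mathcal D$.

**The synthetic distributions.** For a word $y=(h_1,\dots,h_k)$ over $\mathcal H$, write $y[a,b]=(h_a,\dots,h_b)$. We define $D(y)\in\mathcal D$ by induction on the length of $y$. For a set of positions $u=(a_1<\dots<a_m<b_1<\dots<b_m)$, put
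$$D_j=D(y[a_j,b_j]),\qquad Q(y,u)=P(D_1,\dots,D_m)\cdot\mathbf 1\Big(\frac1m\sum_jR_{D_j}\le\theta+\alpha\Big).$$
Say that $D\in\mathcal D$ *avoids* $y$ if

1. $R_D(h_i)\le\theta$ for every $i$; and
2. $\big(Q(y,v)\wedge Q(y,w)\big)(\{R_D\le\theta+\alpha\})<\gamma$ for all $2m$-sets $v<w$ contained in $\{2,\dots,k-1\}$.

The second condition involves only shorter words. Let $D(y)$ be the first distribution that avoids $y$, or the first element of $\mathcal D$ if none does. The measure $Q(y,v)$ is unchanged when $y$ is cut down to a contiguous subword containing the positions $v$. Consequently, a distribution that avoids $y$ also avoids every $y[a,b]$.

**No distribution avoids a word of length $N$.** Suppose one avoids $y=(h_1,\dots,h_N)$. Then $D(y[a,b])$ avoids $y[a,b]$ for all $a<b$.

For any $u$, the letter $h_{a_m}$ belongs to all $m$ words $y[a_j,b_j]$. It therefore has risk at most $\theta$ under $\frac1m\sum_jD_j$, and the accuracy of $\mathcal A$ gives $|Q(y,u)|\ge3/4$. When $u$ is uniform on a product $I_1\times\dots\times I_{2m}$ with $I_1<\dots<I_{2m}$, the distributions $D_1,\dots,D_m$ are independent. By Lemma 12, the functions $V_u=\chi(Q(y,u))$ satisfy the assumptions of Lemma 13. We obtain $u,v,w$ with $a_m<v<w<b_1$ and
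$$|Q(y,u)\wedge Q(y,v)\wedge Q(y,w)|\ge c^2/2=m\gamma .$$

On the other hand, $Q(y,u)$ is supported on $\bigcup_j\{R_{D_j}\le\theta+\alpha\}$. Both $v$ and $w$ lie strictly inside each $[a_j,b_j]$, and $D_j$ avoids $y[a_j,b_j]$. So $Q(y,v)\wedge Q(y,w)$ gives each of these $m$ sets mass less than $\gamma$. This contradicts the last display.

**The measures.** Let $B_\theta(W)$ be the supremum of $Q(y,u)$ over all words $y$ over $W$ of length at most $N$ and all $2m$-sets $u$ of their positions. There are at most $N(2|W|)^N\le(4|W|)^N$ such pairs, which gives (a).

For (b), write $x=R_D$ and $y=(h_1,\dots,h_N)$. The distribution $D$ satisfies condition 1 and does not avoid $y$. So condition 2 fails for some $v<w$, and we take $i=\max v$.

For (c), whether a given $D$ avoids $y$ is determined by the events $R_D(h_i)\le\theta$ and by the values of $D(\cdot)$ on shorter subwords. By induction, $y\mapsto D(y)$ is a measurable map into the countable set $\mathcal D$. The measure $B_\theta(\{h_1,\dots,h_k\})$ is determined by finitely many such values. ∎

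### A.3 Collisions imply stability

*Proof of Lemma 7.* Write $B=B_\theta$ and $C_1=(4N)^N$. Fix an integer $L>(C_1+1)/\gamma$, and put $C_2=(4L^N)^N$. For $x\in\mathcal R_\theta$ and $0\le t\le\alpha$, define
$$Y(x,t)=\{x\le\theta-\alpha+t\},\qquad G(x,t)=\{x\le\theta+2\alpha-t\}.$$
Then $\emptyset\ne Y(x,t)\subset\{x\le\theta\}$ and $G(x,t)\supset\{x\le\theta+\alpha\}$.

Let $\mathcal W_0(x,t)$ consist of the singletons in $Y(x,t)$. Let $\mathcal W_{k+1}(x,t)$ consist of the unions $W_1\cup\dots\cup W_L$ of members of $\mathcal W_k(x,t)$, with repetitions allowed, that satisfy
$$\big(B(W_l)\wedge B(W_{l'})\big)(G(x,t))\le L^{-2}\qquad\text{for all }l\ne l'.$$
Members of $\mathcal W_k(x,t)$ have at most $L^k$ elements.

**Step 1: $\mathcal W_{N-1}(x,t)$ is empty.** We drop $(x,t)$ from the notation. Suppose $W^{(1)}\in\mathcal W_{N-1}$. For $i=1,\dots,N-1$, given $W^{(i)}\in\mathcal W_{N-i}$, choose any $h_i\in W^{(i)}$ and write $W^{(i)}=W_1\cup\dots\cup W_L$ as above. Consider the $L$ subsets of $\Omega$ with indicators
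$$\chi\big((B(\{h_1,\dots,h_i\})\wedge B(W_l))\,\mathbf 1_G\big),\qquad l=1,\dots,L.$$
Their union has measure at most $C_1$, and their pairwise intersections have measure at most $L^{-2}$. So their measures sum to at most $C_1+1$, and one of them has measure less than $\gamma$. Let $W^{(i+1)}$ be the corresponding $W_l$.

Finally choose $h_N\in W^{(N)}$. For every $i$ we have $\{h_{i+1},\dots,h_N\}\subset W^{(i+1)}$. By monotonicity of $B$, the sequence $h_1,\dots,h_N$ violates Lemma 6(b).

**Step 2: points of minimum norm.** Let $\mathcal C_k(x,t)\subset L^2(\Omega)$ be the closure of the set of functions that dominate some finite convex combination of
$$\chi\big(B(W)\,\mathbf 1_{G(x,t)}\big),\qquad W\in\mathcal W_k(x,t).$$
This set is closed and convex. Let $f_k(x,t)$ be its point of minimum norm, or $0$ if it is empty. Then $f_k(x,t)\ge0$, and $\|f_k(x,t)\|^2\le C_2$ for $k\le N-2$. Multiplication by the indicator of $G(x,t)\times(0,\infty)$ preserves $\mathcal C_k(x,t)$, so $f_k(x,t)$ vanishes outside that set.

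By Step 1, some $k\le N-2$ has $\mathcal W_k\ne\emptyset$ and $\mathcal W_{k+1}=\emptyset$. Let $g$ be a convex combination as above at this level, and draw $W_1,\dots,W_L$ independently according to its weights. Some pair always has overlap on $G$ greater than $L^{-2}$, and each pair has expected overlap $\|g\|^2$. Hence $\|g\|^2\ge L^{-4}$, and
$$\sum_{k=0}^{N-2}\|f_k(x,t)\|^2\ge L^{-4}.\tag{1}$$

**Step 3: stability at most levels.** Let $J\ge2$, $\rho=\alpha/J$, and $x,x'\in\mathcal R_\theta$ with $\|x-x'\|_\infty\le\rho$. Then $Y(x,t)\subset Y(x',t+\rho)$ and $G(x,t)\supset G(x',t+\rho)$. By induction on $k$, we get $\mathcal W_k(x,t)\subset\mathcal W_k(x',t+\rho)$, and therefore $\mathcal C_k(x,t)\subset\mathcal C_k(x',t+\rho)$. The same holds with $x$ and $x'$ exchanged or equal. So for $1\le j\le J-1$, both $\mathcal C_k(x,j\rho)$ and $\mathcal C_k(x',j\rho)$ contain $\mathcal C_k(x,(j-1)\rho)$ and are contained in $\mathcal C_k(x,(j+1)\rho)$.

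Fix $k$, and put
$$e_j=\|f_k(x,j\rho)\|^2,\qquad d_j=\|f_k(x,j\rho)-f_k(x',j\rho)\|^2 .$$
Recall that if $f^*$ is the point of minimum norm of a closed convex set, every $f$ in the set satisfies $\|f-f^*\|^2\le\|f\|^2-\|f^*\|^2$. There are three cases.

- If $\mathcal C_k(x,(j-1)\rho)$ is nonempty, both points in $d_j$ have squared norm at most $e_{j-1}$ and lie in $\mathcal C_k(x,(j+1)\rho)$. Hence $d_j\le4(e_{j-1}-e_{j+1})$. These bounds telescope to at most $8C_2$.
- If $\mathcal C_k(x,(j+1)\rho)$ is empty, then $d_j=0$.
- At most two values of $j$ remain. Each has $d_j\le2C_2$, since both points are nonnegative.

Therefore $\sum_jd_j\le12C_2$.

**Step 4: the measure.** Collect the functions $f_k(x,j\rho)$, for $0\le k\le N-2$ and $1\le j\le J-1$, into one function $\Phi_x$ of $(k,j,h,\tau)$. By (1) and Step 3,
$$\|\Phi_x\|^2\ge(J-1)L^{-4},\qquad\|\Phi_x-\Phi_{x'}\|^2\le12NC_2 .$$
Let $M_x$ be the $\mathcal H$-marginal of the probability density $\Phi_x^2/\|\Phi_x\|^2$. It is supported on $\{x\le\theta+2\alpha\}$. Unit vectors $\phi,\psi$ satisfy $\frac12\int|\phi^2-\psi^2|\le\|\phi-\psi\|$. Hence
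$$\mathrm{TV}(M_x,M_{x'})\le\frac{2\|\Phi_x-\Phi_{x'}\|}{\|\Phi_x\|}\le2\sqrt{\frac{12NC_2L^4}{J-1}},$$
which is at most $\eta$ for large $J$. ∎

### A.4 From stability to a bounded envelope

*Proof of Lemma 8.* Put $p=\gamma/(2NC_1)$, and take $J$ and $M_x$ from Lemma 7 with $\eta=p/(2N)$. This time write $B=B_{\theta+2\alpha}$. Let $W$ be the set formed by $N$ independent draws from $M_x$, and define
$$w_x=\mathbb E\,\chi(B(W)):\Omega\to[0,1].$$
This is well defined by Lemma 6(c), and $\int w_x\le C_1$. If $x'\in\mathcal R_\theta$ and $\|x-x'\|_\infty\le\alpha/J$, then at every point of $\Omega$,
$$|w_x-w_{x'}|\le N\,\mathrm{TV}(M_x,M_{x'})\le p/2.\tag{2}$$

Let $G=\{x\le\theta+3\alpha\}$, and let $h_1,\dots,h_N$ be independent draws from $M_x$. They lie in $\{x\le\theta+2\alpha\}$ almost surely. By Lemma 6(b), the $N-1$ overlaps on $G$ between the measures of a prefix and of its complementary suffix sum to at least $\gamma$.

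A prefix and its suffix are independent, and adding further draws to either can only increase the overlap. So, with $W'$ an independent copy of $W$,
$$\int_{G\times(0,\infty)}w_x^2=\mathbb E\big(B(W)\wedge B(W')\big)(G)\ge\gamma/N .$$
The region where $w_x<p$ contributes at most $pC_1=\gamma/(2N)$. Hence the set
$$U_x=\{(h,\tau):h\in G,\ w_x(h,\tau)\ge p\}$$
has measure at least $pC_1$. By Markov's inequality its measure is finite. Let $\mu_x$ be the $\mathcal H$-marginal of the uniform distribution on $U_x$, so that $\mu_x(G)=1$.

By (2), every $x'\in\mathcal R_\theta$ within $\alpha/J$ of $x$ has $U_{x'}\subset\{w_x\ge p/2\}$. This one set has measure at most $2C_1/p$, and the uniform distribution on each $U_{x'}$ has density at most $1/(pC_1)$. Thus all these $\mu_{x'}$ are dominated by a single measure of mass at most $K_0=2/p^2$. ∎
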